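# When Does Gaussian Horizontal Noise Make a Relationship Heteroscedastic?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this study, we ask whether noise added to the independent variable of a functional relationship must make the relationship heteroscedastic. The noise is Gaussian, and the curve is only assumed to be square integrable. Under a normal design in any dimension, homoscedasticity survives only for affine curves. Under a univariate uniform or exponential design, it survives only for constant curves. The latter conclusion extends to every univariate design that is bounded on one side or has a jump-type singularity, outside a countable set of noise levels determined by the design alone. Nevertheless, the general answer is negative: we construct an analytic design density and an unbounded nonlinear curve that is exactly homoscedastic after the noise is added. Finally, we examine the population absolute neighbour difference coefficient in the absence of vertical noise. It detects every nonlinear monotone curve under a normal design, but misses some heteroscedastic monotone relationships under nearly normal designs.

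## 1 Introduction

Measurement error is a common source of heteroscedasticity. The study [2], which introduced the absolute neighbour difference coefficient $nCor_{|\Delta|}$, met this effect in its experiments. A curve with only vertical noise was judged homoscedastic, whereas the same curve with horizontal noise was not. The explanation offered there is that horizontal noise may create an interaction term. It is natural to ask whether it *must* leave a trace in the conditional variance, and whether $nCor_{|\Delta|}$ must see that trace.

The case of a straight line is classical. Linear regression together with homoscedasticity leads to characterizations of the normal law [8]. For Gaussian noise, the Hatsell–Nolte identity [6, 5] shows that a line with nonzero slope stays homoscedastic only under a normal design. Other rigidity results for estimating the independent variable itself are given in [1, 16], and the latter also uses complex zeros of a moment generating function. For nonlinear curves, small-noise approximations are available [3]. Exact results concern identification from the whole joint law [11], or the stronger requirement of independent residuals under smoothness assumptions [7, 15]. Tests that correct for measurement error [12] address the variance of the vertical noise.

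However, these results do not decide whether a nonlinear curve can have constant conditional variance at one fixed noise level. This is a single nonlinear integral equation for an unknown measurable function, and we are not aware of an earlier treatment of it.

Here, we solve the equation for Gaussian noise and the three design families used in [2], and for a large class of other designs at all but countably many noise levels. We also show that nonlinear solutions exist. Section 2 presents these results, Section 3 treats $nCor_{|\Delta|}$, Section 4 gives examples, and Section 5 concludes. The proofs are collected in the appendices.

## 2 Horizontal noise and heteroscedasticity

### 2.1 The model

Consider the relationship

$$X=U+\sigma Z,\qquad Y=f(U)+E,\tag{1}$$

where $\sigma>0$ and $Z$ is standard normal and independent of $(U,E)$. The law $\mu$ of $U$ is called the *design*. It is univariate except in Theorem 2. The curve $f$ is any real function in $L^2(\mu)$, and curves that agree $\mu$-almost everywhere are identified.

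The vertical noise satisfies $\mathbb E[E|U]=0$ and has constant finite variance given $U$. Hence $\mathrm{Var}(Y|X)=\mathrm{Var}(f(U)|X)+\mathrm{Var}(E)$.

**Definition 1.** *The horizontal noise is hidden if $\mathrm{Var}(f(U)|X)$ is almost surely equal to a constant $c$.*

Put

$$\nu(du)=e^{-u^2/2\sigma^2}\mu(du),\qquad L_j(z)=\int f(u)^je^{zu}\,\nu(du),\quad j=0,1,2.\tag{2}$$

The functions $L_j$ are entire. Write $m=L_1/L_0$, and $\Lambda=\log L_0$ on the real line. Given $X=\sigma^2x$, the variable $U$ has law $e^{xu}\nu(du)/L_0(x)$ and $Y$ has mean $m(x)$. By analytic continuation, the noise is hidden if and only if

$$L_0L_2-L_1^2=cL_0^2\quad\text{on }\mathbb C.\tag{3}$$

For a curve fixed in advance, this is rare.

**Theorem 1.** *Let $\mu$ be any univariate design and let $f$ be nonconstant. Unless $\mu$ is normal and $f$ is affine, the values of $\sigma$ at which the noise is hidden have no accumulation point in $(0,\infty)$.*

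See Appendix A for the proof. Theorem 1 excludes no particular noise level, and it leaves room for a different solution at each level. The next results treat all curves at once.

### 2.2 Normal designs

**Theorem 2.** *Let $U$ be a nondegenerate normal vector in $\mathbb R^d$, let $Z\sim N(0,I_d)$, and let $\sigma>0$. The noise is hidden if and only if $f$ is affine.*

See Appendix B for the proof.

**Remark 1.** *The proof establishes a Liouville theorem: if $f:\mathbb R^d\to\mathbb R$ is measurable and $\mathrm{Var}\,f(x+Z)$ has the same finite value for all $x$, then $f$ is affine almost everywhere. No smoothness or monotonicity is assumed.*

### 2.3 Rough designs

**Definition 2.** *A univariate design $\mu$ is rough if at least one of the following holds.*

*(a) Its support is bounded above or bounded below.*

*(b) For some integer $k\ge0$ and some point $u_0$, the distributional derivative $\mu^{(k)}$ is, near $u_0$, a finite signed measure with an atom at $u_0$.*

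Condition (a) includes the uniform, exponential, gamma and lognormal designs. Condition (b) includes the Laplace design and every design with an atom.

**Lemma 1.** *For every univariate design there is a countable set $S(\mu)\subset(0,\infty)$ such that all complex zeros of $L_0$ are simple when $\sigma\notin S(\mu)$.*

**Lemma 2.** *Suppose that $\mu$ is rough, the noise is hidden, and $L_0$ has finitely many multiple zeros. Then $m(z)=az+b+r(z)$, where $r$ is a rational function that vanishes at infinity and has poles only at multiple zeros of $L_0$.*

**Theorem 3.** *If $\mu$ is rough and $\sigma\notin S(\mu)$, the noise is hidden if and only if $f$ is constant. For uniform and exponential designs, this holds for every $\sigma>0$.*

See Appendix C for the proofs.

**Remark 2.** *(i) The proof of Lemma 2 applies unchanged to $L_j(z)=\mathbb E[Y^je^{zU-U^2/2\sigma^2}]$, for any square integrable $Y$ with $Z$ independent of $(U,Y)$. Thus, for rough $\mu$ and $\sigma\notin S(\mu)$, every homoscedastic regression on $X$ is affine, even if the vertical noise is heteroscedastic. (ii) Suppose that a nonconstant square integrable cause $C$ produces the effect $h(C)+\sigma Z$, where $h$ is injective and $h(C)$ has a rough law. Outside countably many noise levels, the regression of cause on effect is heteroscedastic. In this setting, second moments already show the asymmetry used in [7, 15].*

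### 2.4 A nonlinear curve that hides the noise

The results above suggest that a nonconstant curve hides the noise only in the linear normal case. This is false.

**Theorem 4.** *For every $\sigma>0$ there exist a design with a real-analytic density, bounded by a multiple of the standard normal density, and a periodic curve $f\in L^2(\mu)$ such that*

$$\mathrm{Var}(f(U)|X)=\frac12,\qquad \mathbb E[f(U)|X]=\frac{\eta\sin\beta X}{1+\eta\cos\beta X}\tag{4}$$

*for some $0<\eta<1$ and $\beta>0$.*

See Appendix D for the proof.

**Remark 3.** *The regression in (4) has complex poles, and the construction places multiple zeros of $L_0$ at them. The curve obtained is unbounded, with poles at zeros of the design density.*

## 3 The $nCor_{|\Delta|}$ test under horizontal noise

We use the population coefficient of [2] with coincident neighbours, so that $Y,Y',Y'',Y'''$ are independent and identically distributed given $X$. Put $\Delta Y=Y'-Y$, $\Delta Y''=Y'''-Y''$ and $G(X)=\mathbb E[\,|\Delta Y|\mid X]$. Conditional independence gives

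$$nCor_{|\Delta|}=\frac{\mathrm{Cov}(|\Delta Y|,|\Delta Y''|)}{\mathrm{Var}|\Delta Y|}=\frac{\mathrm{Var}\,G(X)}{\mathrm{Var}|\Delta Y|}.\tag{5}$$

In a location–scale model with independent normalized noise, $G$ is proportional to the conditional standard deviation. Horizontal noise also changes the shape of the conditional law, so the two quantities must be examined separately.

**Theorem 5.** *Consider the univariate model (1) with $E=0$, and let $\varphi$ be the standard normal density.*

*(i) If the design is normal and $f$ is monotone and nonconstant, then $nCor_{|\Delta|}=0$ if and only if $f$ is affine.*

*(ii) For every compact interval $I\subset(0,\infty)$ there is $\varepsilon>0$ with the following property. Let the design density be proportional to $(1+b)\varphi$, where $b\in C^2$ and $|b|,|b'|,|b''|\le\varepsilon$. For each $\sigma\in I$ there is a $C^1$ curve $f$, with $f'$ between two positive constants, such that $nCor_{|\Delta|}=0$.*

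See Appendix E for the proof.

**Remark 4.** *(i) Take $b$ to be a small nonzero multiple of a cubic B-spline. The design is rough, with $k=4$. By Theorem 3, for all but countably many $\sigma\in I$, the relationship in Theorem 5(ii) is heteroscedastic although $nCor_{|\Delta|}=0$. (ii) Squared differences have no such blind spot. If $\mathbb EY^4<\infty$, then $\mathrm{Cov}((\Delta Y)^2,(\Delta Y'')^2)=4\,\mathrm{Var}(\mathrm{Var}(Y|X))$.*

## 4 Illustrative examples

First, the exceptional set in Remark 2(i) is needed. Fix $\sigma$ and choose $\mu$ on $\{-1,0,1\}$ so that $\nu$ is proportional to $(1,2,1)$. Then $L_0$ is proportional to $1+\cosh z$, whose zeros are double. Let $Y=U+E$, where $\mathbb E[E|U]=0$ and $\mathrm{Var}(E|U)=U^2$. Given $X=\sigma^2x$, the mean of $Y$ is $\tanh(x/2)$ and its variance is

$$\frac{2\cosh x}{1+\cosh x}-\tanh^2\frac x2=1.$$

Second, the Liouville theorem of Remark 1 depends on the noise being Gaussian. Let $e$ be a Laplace variable with characteristic function $1/(1+2t^2)$. Then $\mathbb E\cos 2e=(\mathbb E\cos e)^2=1/9$, and therefore $\mathrm{Var}\sin(x+e)=4/9$ for every $x$.

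## 5 Conclusions

Gaussian horizontal noise makes every nonaffine curve heteroscedastic under a normal design, and every nonconstant curve heteroscedastic under a univariate uniform or exponential design. Specially matched designs and nonlinear curves can nevertheless hide it exactly. Moreover, the heteroscedasticity it creates can escape absolute neighbour differences, though not squared ones when fourth moments exist.

We do not know whether Theorem 4 has an analogue with a positive density and a bounded continuous curve. Uniform horizontal noise, which was used in the experiments of [2], is not covered here.

## Appendix A: Proof of Theorem 1

Let $s=\sigma^{-2}$. The functions $L_j(z,s)$ are holomorphic on $\mathbb C\times\{\mathrm{Re}\,s>0\}$ and satisfy

$$\partial_sL_j=-\tfrac12\partial_z^2L_j.\tag{6}$$

For real $x$ and $s>0$, put $v=L_2/L_0-m^2$. Applying (6) to the two ratios gives

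$$m_s=-\tfrac12m_{xx}-\Lambda_xm_x,\qquad v_s=-m_x^2-\tfrac12v_{xx}-\Lambda_xv_x.$$

Suppose that $v_x(\cdot,s)\equiv0$ for a set of $s$ with a positive accumulation point. By analyticity this holds for all $s>0$. Then $m_x^2=-v_s$ does not depend on $x$, so $m=a(s)x+b(s)$ and $a'(s)x+b'(s)=-a(s)\Lambda_x$.

Fix $s$. Uniqueness of Fourier transforms gives $f\nu=b\nu-a\nu'$. If $a=0$, then $f$ is constant. Otherwise $\Lambda$ is a polynomial of degree at most two. Since $\mu$ is not a point mass, it is normal, and $f$ is affine. ∎

## Appendix B: Proof of Theorem 2

Here and below, $C$ denotes a constant that may change from line to line.

Given $X$, the vector $U$ is normal with a fixed positive definite covariance, and its mean is an affine bijection of $X$. Affine curves therefore hide the noise. For the converse, a linear change of variable lets us assume that $\mathrm{Var}\,f(x+Z)=c<\infty$ for all $x\in\mathbb R^d$.

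Write $PF(x)=\mathbb EF(x+Z)$. If this expectation converges absolutely for all real $x$, it has the entire extension

$$PF(x+iv)=\mathbb E\big[F(x+Z)e^{iv\cdot Z+|v|^2/2}\big].$$

Put $g=Pf$. On $\mathbb R^d$ we have $|\nabla g(x)|=|\mathrm{Cov}(f(x+Z),Z)|\le\sqrt c$. For every constant $\lambda$, the identity $(g-\lambda)^2+c=P[(f-\lambda)^2]$ extends to $\mathbb C^d$. Thus, for real $z$ and $v$,

$$(g(z+iv)-\lambda)^2+c=\mathbb E\big[(f(z+Z)-\lambda)^2e^{iv\cdot Z+|v|^2/2}\big].\tag{7}$$

**Step 1: $f$ is entire.** Taking $z=x$ and $\lambda=g(x)$ gives

$$|g(x+iv)-g(x)|\le\sqrt{2c}\,e^{|v|^2/4}.$$

Since $\mathbb Ee^{|y+Z|^2/4}=2^{d/2}e^{|y|^2/2}$, the function $F(z)=\mathbb Eg(z+iZ)$ is entire, and $|F(x+iy)-g(x)|\le Ce^{|y|^2/2}$.

Let $Z'$ be an independent copy of $Z$. Rotation invariance and the mean value property give $PF(x)=\mathbb Eg(x+Z'+iZ)=g(x)$. The transform $P$ is injective, so $f=F$ almost everywhere. Replace $f$ by $F$.

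On every region where $\mathrm{Im}\,z$ is bounded, $f$ grows at most linearly. Hence (7) and $g(z)=\mathbb Ef(z+Z)$ extend to all complex $z$.

**Step 2: $f$ has exponential type.** Let $K(y)=1+\sup_x|f(x+iy)-g(x)|$, which is finite. We have $|f(x+iy+Z)-g(x)|\le K(y)+\sqrt c\,|Z|$. Therefore (7), with $z=x+iy$ and $\lambda=g(x)$, yields

$$|g(x+i(y+v))-g(x)|\le CK(y)e^{|v|^2/4}.$$

Substitute $v=w+Z$ with $|w|\le1$ and take expectations. This gives $K(y+w)\le CK(y)$, and by iteration $K(y)\le Ce^{C|y|}$. Cauchy's estimates, applied near $x+iy$ to $f-g(x)$, now give

$$N(r):=\sup_{|\mathrm{Im}\,z|\le r}|\nabla f(z)|\le Ce^{Cr}.$$

**Step 3: the type is zero.** Assume that $f$ is nonconstant, so $N(0)>0$. By the three lines theorem, $t\mapsto\log\sup_x|\nabla f(x+it\xi)|$ is convex for each real vector $\xi$. Taking the supremum over $|\xi|\le1$ shows that $\log N$ is convex. It is also nondecreasing, so its right derivative increases to a finite limit $\omega\ge0$. If $\omega=0$, then $\nabla f$ is bounded on $\mathbb C^d$, and $f$ is affine.

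We exclude $\omega>0$ by a rescaling argument in the spirit of [14]. In this case $\int_0^rN\le CN(r)$, and $N(r+t)/N(r)\to e^{\omega t}$ locally uniformly in $t$ as $r\to\infty$.

Choose $z_n=x_n+iy_n$ with $|y_n|\le n$ and $|\nabla f(z_n)|\ge N(n)/2$. Then $|y_n|\to\infty$, and we may assume that $y_n/|y_n|\to\xi$. Put

$$F_n(z)=\frac{f(z+z_n)-f(x_n)}{N(|y_n|)}.$$

Integrating the gradient first horizontally and then vertically gives

$$|F_n(x+iy)|\le\frac{N(0)|x|+CN(|y_n+y|)}{N(|y_n|)}.$$

By Montel's theorem, a subsequence converges locally uniformly to an entire $F_\infty$ with $|F_\infty(x+iy)|\le Ce^{\omega\xi\cdot y}$ and $|\nabla F_\infty(0)|\ge1/2$. Liouville's theorem gives $F_\infty(z)=ae^{-i\omega\xi\cdot z}$ with $a\ne0$.

By (7) with $v=0$,

$$\mathbb EF_n(Z)^2-(\mathbb EF_n(Z))^2=c/N(|y_n|)^2\to0.$$

Since $|F_n(x)|\le C+|x|$ on $\mathbb R^d$, dominated convergence gives $a^2(e^{-2\omega^2}-e^{-\omega^2})=0$. This is a contradiction. ∎

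## Appendix C: Proofs for rough designs

### Proof of Lemma 1

The splitting of multiple zeros under heat flow is a known phenomenon, used for example in [4]. We give the short argument needed here.

The common zeros of $L_0$ and $\partial_zL_0$ form an analytic subset of $\mathbb C\times\{\mathrm{Re}\,s>0\}$. If this set is not discrete, it contains a piece of a smooth complex curve. Since $L_0(\cdot,s)\not\equiv0$ for each $s$, a smaller piece is a graph $z=\zeta(s)$.

Let $k\ge2$ be the least order for which $\partial_z^kL_0$ does not vanish identically on this graph. Differentiating $\partial_z^{k-2}L_0(\zeta(s),s)=0$ and using (6) gives $\partial_z^kL_0=0$ there, a contradiction. The set is therefore discrete, and hence countable. ∎

### Proof of Lemma 2

We use two standard facts [10]. First, the logarithm of the boundary modulus of a nonzero bounded holomorphic function on a half-plane is Poisson integrable. Second, consider a continuous subharmonic function on a closed sector of opening $\pi/\gamma$. If it is nonpositive on the boundary and at most $o(|z|^\gamma)$ at infinity, then it is nonpositive throughout (Phragmén–Lindelöf).

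**Step 1: a subharmonic function.** Given $X=\sigma^2x$, we have $m'(x)=\mathrm{Cov}(f(U),U)$ and $\Lambda''(x)=\mathrm{Var}(U)$. Thus $m'^2\le c\Lambda''$, and Cauchy–Schwarz gives

$$|m(x)-m(0)|^2\le c\,x\,(\Lambda'(x)-\Lambda'(0)).\tag{8}$$

The function $\Lambda$ is convex and at most $\sigma^2x^2/2$. Hence $|\Lambda'(x)|\le C(1+|x|)$, and so $|m(x)|\le C(1+|x|)$.

Put $\delta(z)=\Lambda(\mathrm{Re}\,z)-\log|L_0(z)|$. This function is nonnegative and vanishes on $\mathbb R$. By (3), for $z=x+iy$,

$$|m(z)^2L_0(z)|=|L_2(z)-cL_0(z)|\le(m(x)^2+2c)L_0(x).$$

Therefore $|m(z)|\le C(1+|z|)e^{\delta(z)/2}$.

Also by (3), $L_1$ vanishes at every zero of $L_0$. So $m$ has poles only at multiple zeros. Let $r$ be the sum of its principal parts, and put $m_0=m-r$. The function $h(z)=(m_0(z)-m_0(0))/z$ is entire, and $|h|\le C_0e^{\delta/2}$ for some $C_0>0$. Thus

$$\psi=\log^+(|h|/C_0)$$

is continuous and subharmonic, with $0\le\psi\le\delta/2$. It suffices to prove $\psi\equiv0$, because $h$ is then bounded and hence constant.

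Subharmonicity of $\log|L_0|$ and convexity of $\Lambda$ give, with $x_0=\mathrm{Re}\,z_0$,

$$\frac1{\pi\rho^2}\iint_{|z-z_0|<\rho}\delta\ \le\ \delta(z_0)+\frac\rho2\big(\Lambda'(x_0+\rho)-\Lambda'(x_0-\rho)\big).\tag{9}$$

Apply the submean inequality to $\psi$ on the disc of radius $|z|$ about $z$, and apply (9) with $z_0=0$ and $\rho=2|z|$. This gives $\psi(z)\le C(1+|z|^2)$.

**Step 2: the imaginary axis.** We claim that

$$\int_{-R}^R\psi(iy)\,dy=o(R^2).\tag{10}$$

In case (a), let $u_*$ be a finite endpoint of the support. Then $e^{-zu_*}L_0(z)$ is bounded on the left or right half-plane. Hence $\int\delta(iy)(1+y^2)^{-1}dy<\infty$, and (10) follows by dominated convergence.

In case (b), choose a smooth cutoff $\chi$ supported near $u_0$, with $\chi(u_0)=1$. Then $\tau=(\chi\nu)^{(k)}$ is a finite measure with an atom at $u_0$. Write $\hat\tau(t)=\int e^{itu}\tau(du)$. The average of $e^{-itu_0}\hat\tau(t)$ over any interval of length $\ell$ differs from $\tau(\{u_0\})$ by at most

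$$\int_{u\ne u_0}\min\Big(1,\frac2{\ell|u-u_0|}\Big)\,|\tau|(du),$$

which tends to zero as $\ell\to\infty$. So there are $\ell,\kappa>0$ such that, for every large $y$, some $t\in[y,y+\ell]$ satisfies $|\widehat{\chi\nu}(t)|\ge\kappa y^{-k}$.

Now $\widehat{\chi\nu}$ is the convolution of the bounded function $L_0(it)$ with a Schwartz function. Points farther than $y^{1/3}$ from $y$ contribute $o(y^{-k})$ to this convolution. Hence some $y'$ with $|y'-y|\le y^{1/3}$ has $\delta(iy')=O(\log y)$.

Apply the submean inequality on the disc of radius $y^{1/3}$ about $iy$, and apply (9) with $z_0=iy'$ and $\rho=2y^{1/3}$. We obtain $\psi(iy)=O(y^{2/3})$. Negative $y$ are treated alike, so (10) holds.

**Step 3: a Poisson bound in a quadrant.** Quadratic growth is critical for a quadrant, so we approach the quadrant through narrower sectors.

Let $R\ge1$, $0<\epsilon<1/10$ and $\rho=8\epsilon R$. The discs of radius $\rho$ centred at $j\rho$, for $0\le j\le\lceil2R/\rho\rceil$, cover $\{te^{i\theta}:R\le t\le2R,\ \epsilon\le\theta\le2\epsilon\}$. When (9) is summed over these discs, the right sides telescope. The integral of $\delta$ over this set is therefore at most $\pi\rho^3(\Lambda'(4R)-\Lambda'(-R))\le C\epsilon^3R^4$. Summing over $R=2^j$ gives

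$$\frac1\epsilon\int_\epsilon^{2\epsilon}\!\int_1^\infty\psi(te^{i\theta})\,t^{-3-\theta}\,dt\,d\theta\le C\epsilon^2\sum_{j\ge0}2^{-j\epsilon}=O(\epsilon).\tag{11}$$

Fix $z$ in the open first quadrant. For small $\theta>0$, the sector between the angles $\theta$ and $\pi/2$ has exponent $\gamma=\pi/(\pi/2-\theta)\ge2+\theta$. By Phragmén–Lindelöf, $\psi(z)$ is at most the Poisson integral of $\psi$ over the two boundary rays. Mapping the sector onto a half-plane shows that the Poisson density at distance $t$ is at most $C_z\min(1,t^{-3-\theta})$.

By (11), and since $\psi$ is continuous and vanishes on $\mathbb R$, the contribution of the lower ray tends to zero along some sequence $\theta\to0$. By (10), dominated convergence applies on the imaginary axis. Thus

$$\psi(z)\le\frac2\pi\int_0^\infty\psi(iy)\,\frac{y\,\mathrm{Im}(z^2)}{|z^2+y^2|^2}\,dy.\tag{12}$$

**Step 4: conclusion.** For $z=te^{i\theta}$,

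$$\int_0^{\pi/2}\frac{\mathrm{Im}(z^2)}{|z^2+y^2|^2}\,d\theta=\frac1{2y^2}\log\frac{t^2+y^2}{|t^2-y^2|}.$$

By (12), the integral of $\psi$ over the quarter disc of radius $R$ is at most

$$\frac1{2\pi}\int_0^\infty\psi(iy)\,y\int_0^{R^2/y^2}\log\frac{1+t}{|1-t|}\,dt\,dy\le CR\int_0^\infty\psi(iy)\min\Big(1,\frac{R^3}{y^3}\Big)dy.$$

This is $o(R^3)$ by (10) and a dyadic decomposition. The same argument applies in the other three quadrants. The submean inequality now gives $\psi(z)=o(|z|)$. Since $\psi$ vanishes on $\mathbb R$, Phragmén–Lindelöf in the upper and lower half-planes gives $\psi\equiv0$. ∎

### Proof of Theorem 3

Constant curves clearly hide the noise. Conversely, suppose that the noise is hidden.

**Simple zeros.** If all zeros of $L_0$ are simple, Lemma 2 gives $m=az+b$, with $a$ and $b$ real. By (3) and uniqueness of Fourier transforms,

$$(f-b)\nu=-a\nu',\qquad(f-b)^2\nu=c\nu+a^2\nu''.$$

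Suppose that $a\ne0$. Then $\nu'$ and $\nu''$ are finite measures, absolutely continuous with respect to $\nu$. So $\nu$ has a $C^1$ density $p$ whose derivative is absolutely continuous. On $\{p>0\}$ the two equations give $(\log p)''=-c/a^2$.

Thus $p$ is the exponential of a quadratic polynomial on each component of $\{p>0\}$. Such a function cannot tend to zero at a finite endpoint. Hence the only component is $\mathbb R$ and $\mu$ is normal, contrary to roughness. Therefore $a=0$ and $f=b$. With Lemma 1, this proves the first assertion.

**Exponential design.** Let the rate be $\lambda$, and let $\Phi$ be the entire extension of the standard normal distribution function. Then $L_0(z)$ is a multiple of $e^{\sigma^2(z-\lambda)^2/2}\Phi(\sigma(z-\lambda))$. Since $\Phi'$ has no zeros, all zeros of $L_0$ are simple, and the preceding case applies.

**Uniform design.** After an affine change of variable, the design is uniform on $[0,1]$. Then $L_0(z)$ is a multiple of

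$$e^{\sigma^2z^2/2}\,[\Phi(\sigma z)-\Phi(\sigma z-1/\sigma)].$$

The derivative of the bracket vanishes only at $z_k=1/(2\sigma^2)+2\pi ik$, $k\in\mathbb Z$. Two integrations by parts give

$$L_0(z_k)=\int_0^1e^{2\pi iku}e^{u(1-u)/2\sigma^2}du=-\frac{1+o(1)}{(2\pi k\sigma)^2}\qquad(|k|\to\infty).$$

So there are finitely many multiple zeros, and Lemma 2 applies. Since $0\le\Lambda'\le1$, inequality (8) forces $a=0$.

For $\mathrm{Re}\,z$ sufficiently negative, $r(z)=\int_0^\infty e^{zu}J(u)\,du$ for an exponential polynomial $J$. Extend $J$ by zero to the negative axis. Uniqueness of Laplace transforms gives

$$(f-b)\nu=J*\nu,\qquad((f-b)^2-c)\nu=J*J*\nu.$$

The densities on the right tend to zero as $u\downarrow0$, while the density of $\nu$ tends to one. Outside a null set, both $f-b$ and $(f-b)^2-c$ therefore tend to zero. Hence $c=0$, and $f$ is constant. ∎

## Appendix D: Proof of Theorem 4

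We work with Fourier series on the circle $|w|=1$. For $0<q<1$, let $H$ multiply the coefficient of $w^n$ by $q^{n^2}$. We shall find, for all small $q$, real-valued analytic functions $P_0\ge0$, $P_1$, $P_2$ and $D$, with $P_0\not\equiv0$, such that

$$P_0P_2=P_1^2,\qquad HP_0=A^2D,\quad HP_1=ABD,\quad HP_2=(B^2+\tfrac12A^2)D.\tag{13}$$

Here $A$ and $B$ are the real and imaginary parts of $1+\eta w$. As $q\to0$, the problem becomes a nonlinear Riemann–Hilbert problem, which we linearize in the standard way [13].

**Step 1: an ellipse.** For $\zeta=\zeta_1+i\zeta_2$, put

$$\varrho(\zeta)=|1+\zeta|^2-1-\tfrac12(2+\zeta_1)^2=\tfrac12\zeta_1^2+\zeta_2^2-2.$$

Its differential is $h\mapsto\mathrm{Re}(n(\zeta)h)$, where $n(\zeta)=\zeta_1-2i\zeta_2$.

Let $\Gamma$ map the unit disc conformally onto the ellipse $\{\varrho<0\}$, with $\Gamma(0)=0$ and $\Gamma'(0)>0$. It has real Taylor coefficients, and by reflection it extends conformally across the circle. Differentiating $\varrho(\Gamma(w))=0$ along the circle shows that

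$$k(w)=n(\Gamma(w))\,w\,\Gamma'(w)$$

is real there. It has no zeros, and $k(\bar w)=k(w)$.

Let $\mathcal A$ be the Banach algebra of series $\sum a_jw^j$ with real coefficients and norm $\sum|a_j|R^{|j|}$. Choose $R>1$ so close to $1$ that $\Gamma(w^2)$, $\Gamma'(w^2)^{\pm1}$ and $k(w^2)^{\pm1}$ belong to $\mathcal A$. Let $\mathcal A_2$ be the subspace supported on $j\ge2$. Let $\mathcal A_e$ be the subspace of real-valued series, which are those with $a_{-j}=a_j$. Put $a^\circ=\Gamma(w^2)\in\mathcal A_2$.

**Step 2: a parametrization.** For $a\in\mathcal A_2$ near $a^\circ$, we have $a_2>0$. Put

$$\lambda=\sqrt{a_2},\qquad\eta=\lambda q^2,\qquad d_j=\frac{a_{|j|+2}}{a_2},\qquad D=\sum_{j\in\mathbb Z}q^{j^2+4|j|}d_jw^j.$$

Define $W$ and $V$ by $HW=(1+\eta w)^2D$ and $HV=|1+\eta w|^2D$. Comparing coefficients gives

$$W_j=q^{4|j|}d_j+2\lambda q^{3-2j+4|j-1|}d_{j-1}+\lambda^2q^{8-4j+4|j-2|}d_{j-2},$$

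$$V_j=(1+\lambda^2q^4)q^{4|j|}d_j+\lambda q^{3-2j+4|j-1|}d_{j-1}+\lambda q^{3+2j+4|j+1|}d_{j+1}.$$

Every exponent of $q$ is a nonnegative integer. The exponent zero occurs only in the first terms at $j=0$, and in the last term of $W_j$ for $j\ge2$, which equals $a_j$. Hence $W\in\mathcal A$, $V\in\mathcal A_e$, and

$$W=1+a+O(q),\qquad V=1+O(q).$$

These estimates hold in norm, together with their first derivatives in $a$, uniformly near $a^\circ$. Indeed, each remainder is obtained by shifts and diagonal multipliers of size $O(q)$ from the sequence $d$, which depends smoothly on $a$.

**Step 3: solving the equation.** Define

$$\Psi_q(a)=|W|^2-V^2-\tfrac12(V+\mathrm{Re}\,W)^2\in\mathcal A_e.$$

Near $a^\circ$, the map $\Psi_q$ converges in $C^1$ to $\Psi_0(a)=\varrho(a)$ as $q\to0$. We have $\Psi_0(a^\circ)=0$ and

$$\Psi_0'(a^\circ)h=k(w^2)\,\mathrm{Re}\,\frac{h}{w^2\Gamma'(w^2)}.$$

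This is an isomorphism from $\mathcal A_2$ onto $\mathcal A_e$. Indeed, the division maps $\mathcal A_2$ bijectively onto the series supported on $j\ge0$. Taking real parts maps these bijectively onto $\mathcal A_e$, because the coefficients are real. Finally, $k(w^2)$ is invertible in $\mathcal A_e$.

For small $q$, the map $a\mapsto a-\Psi_0'(a^\circ)^{-1}\Psi_q(a)$ is therefore a contraction of a small closed ball about $a^\circ$. Its fixed point satisfies $\Psi_q(a)=0$. Put

$$P_0=\tfrac12(V+\mathrm{Re}\,W),\qquad P_1=\tfrac12\mathrm{Im}\,W,\qquad P_2=V-\tfrac12P_0.$$

Then $4(P_0P_2-P_1^2)=-\Psi_q(a)=0$. The other identities in (13) follow from the definitions of $W$ and $V$, since $D$ is real.

For small $q$ we have $V>0$, $P_0\not\equiv0$ and $0<\eta<1$. If $P_0<0$ at some point, then $P_2>0$ there, contradicting $P_0P_2=P_1^2$. Thus $P_0\ge0$.

**Step 4: the design and the curve.** Let $\varsigma^2=\sigma^2/(1+\sigma^2)$, and choose $\omega>0$ with $q=e^{-\omega^2\varsigma^2/2}$. Take the design density proportional to $\varphi(u)P_0(e^{i\omega u})$, and let $f(u)=(P_1/P_0)(e^{i\omega u})$.

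The zeros of $P_0$ are isolated, so $f^jP_0=P_j$ almost everywhere for $j=0,1,2$. In particular, $f\in L^2(\mu)$.

Given $X=x$, the density of $U$ is proportional to $P_0(e^{i\omega u})$ times the $N(x/(1+\sigma^2),\varsigma^2)$ density. With $\beta=\omega/(1+\sigma^2)$, it follows that

$$\mathbb E[f(U)^j|X=x]=\frac{HP_j}{HP_0}(e^{i\beta x}),$$

where $HP_0>0$. By (13), the conditional mean is $B/A$ and the conditional variance is $1/2$. This is (4). ∎

## Appendix E: Proof of Theorem 5

We treat a design density proportional to $(1+b)\varphi$. After standardization, part (i) is the case $b=0$.

Let $U,U'$ be independent and identically distributed given $X=x$. Put $S=(U+U')/2$, $T=|U-U'|/2$, $y=x/(1+\sigma^2)$ and $\varsigma^2=\sigma^2/(1+\sigma^2)$. The conditional density of $(S,T)$ is proportional to

$$e^{-(s-y)^2/\varsigma^2}\,e^{-t^2/\varsigma^2}(1+b(s+t))(1+b(s-t)),\qquad t>0.$$

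Hence the density $\pi_b(s,t)$ of $T$ given $S=s$ does not depend on $x$. Let $K_b(s,t)=\int_t^\infty\pi_b(s,t')\,dt'$. For nondecreasing $f$, Tonelli's theorem gives

$$\mathbb E\big[|f(U)-f(U')|\ \big|\ S=s,X\big]=\int K_b(s,|u-s|)\,df(u).\tag{14}$$

When $b=0$, the density $\pi_0(t)$ does not depend on $s$, and (14) is convolution with $K(u)=\int_{|u|}^\infty\pi_0$. Its Fourier transform is

$$\hat K(\xi)=\frac2\xi\int_0^\infty\pi_0(t)\sin\xi t\,dt=\frac4{\sqrt\pi\,\xi}\,e^{-\varsigma^2\xi^2/4}\int_0^{\varsigma\xi/2}e^{t^2}dt>0.\tag{15}$$

The value at $\xi=0$ is $\int K>0$.

**Part (i).** We may assume that $f$ is nondecreasing. As a function of $y$, $G$ equals $\tilde K*df$, where $\tilde K$ is the convolution of $K$ with a normal density. The kernel $\tilde K$ is a positive Schwartz function, and by (15) its Fourier transform has no zeros.

Suppose that $G$ is constant almost everywhere. Then $df$ has uniformly bounded mass on unit intervals, so it is tempered. Moreover, $\tilde K*(df-\alpha\,du)=0$ for a suitable constant $\alpha$. Taking Fourier transforms gives $df=\alpha\,du$. Conversely, an affine $f$ gives a constant $G$. Now apply (5).

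**Part (ii).** For bounded continuous $h$, put $\mathcal T_bh(s)=\int K_b(s,|u-s|)h(u)\,du$. The kernel is continuous, and its derivative in $s$ jumps by $-2\pi_b(s,0)$ across the diagonal. Therefore

$$\mathcal B_bh:=(1-\partial_s^2)\mathcal T_bh=2\pi_b(s,0)h(s)+\int\ell_b(s,u)h(u)\,du,$$

where $\ell_b(s,u)=(1-\partial_s^2)[K_b(s,|u-s|)]$ for $u\ne s$.

The difference $\pi_b-\pi_0$ and its derivatives up to order two are bounded by $C\varepsilon e^{-t^2/2\varsigma^2}$, uniformly in $s$ and in $\sigma\in I$. Hence $\|\mathcal B_b-\mathcal B_0\|\le C\varepsilon$ as operators on bounded continuous functions.

The operator $\mathcal B_0$ is convolution with a measure consisting of a nonzero point mass at the origin and an integrable function. Wiener's lemma [9] states that such a measure has a convolution inverse of the same form if its Fourier transform has no zeros. Here the transform is $(1+\xi^2)\hat K(\xi)>0$, so $\mathcal B_0$ is invertible. The inverses are uniformly bounded for $\sigma\in I$, by continuity in norm.

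For small $\varepsilon$, the operator $\mathcal B_b$ is therefore invertible, and

$$h=\mathcal B_b^{-1}1=1/\hat K(0)+O(\varepsilon)$$

lies between two positive constants. The function $\mathcal T_bh-1$ is a bounded solution of $F''=F$ on $\mathbb R$, so it vanishes. For $f(u)=\int_0^uh$, equation (14) gives $G\equiv1$, and (5) gives $nCor_{|\Delta|}=0$. ∎
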